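# Universal Statistics for Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning algorithms store finitely many statistics of each return distribution, and impute a distribution from them at every Bellman update. Their known guarantees deteriorate with the horizon or with the range of the returns. We show that neither dependence is necessary. We construct $K$ statistics and an explicit imputation strategy, both independent of the environment, whose Wasserstein error at each state is at most $C\sigma/K$. Here $\sigma$ is the standard deviation of the return from that state and $C$ is an absolute constant. The result covers every discount factor and all square-integrable rewards. Measured against the uncompressed algorithm, the bound holds after every update of dynamic programming, temporal-difference learning and Q-learning. No $K$ continuous statistics improve on it by more than a constant factor, even for a single update. Moments, quantiles and categorical statistics admit no such guarantee under any imputation strategy. For our statistics, in contrast, every imputation strategy attains the optimal rate for a number of updates doubly exponential in $K$.

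## 1. Introduction

Distributional reinforcement learning (DRL) aims to learn the law of the discounted sum of rewards (Bellemare et al., 2017). An agent can keep only finitely many numbers per state, so most information about this law is discarded at every update. Rowland et al. (2019) described this process in terms of a set of *statistics*, which are stored, and an *imputation strategy*, which turns their values back into a distribution. They proved that moments are the only expectations that Bellman updates propagate exactly. For other statistics they introduced *approximate Bellman closedness*, and showed that $K$ quantiles are learnt with average error $O(R_{\max}/((1-\gamma)^2K))$.

Such a guarantee applies to a class of environments with a fixed discount factor $\gamma$ and reward bound $R_{\max}$. Both quantities matter. Bringas Miranda et al. (2026) show that quantile errors do accumulate over the horizon. They also show that $K$ moments avoid accumulation, with Wasserstein error at most $6\Delta/K$ when the returns lie in an interval of length $\Delta$. However, $\Delta$ is infinite for unbounded rewards, and is often much larger than the typical spread of the return. For independent $\pm1$ rewards, $\Delta=2/(1-\gamma)$, while the standard deviation is $(1-\gamma^2)^{-1/2}$.

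The mean and variance, on the other hand, can be learnt in every environment with square-integrable rewards (Sobel, 1982). This suggests three questions.

1. Does a single finite set of statistics allow the whole return distribution to be learnt accurately in *every* such environment?
2. What is the smallest error that $K$ statistics can guarantee, and how much of it is caused by bootstrapping?
3. How much does the choice of imputation strategy matter?

We formalise the first question as *universal closedness*, and show that moments, quantiles and categorical statistics all fail to have this property. We then introduce *standardised circular moments*, which have it, with error $O(\sigma/K)$. A matching lower bound answers the second question: in the worst case, arbitrarily many lossy Bellman updates cost only a constant factor more than compressing the true answer once. Rowland et al. (2019) raised the third question for their expectile agent. For our statistics, the choice affects the rate only after doubly exponentially many updates, if at all. We finish with a linear variant of the algorithm that is a contraction.

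## 2. Background

Consider a Markov decision process (MDP) with a finite set $\Xi$ of state-action pairs, discount factor $\gamma\in[0,1)$ and square-integrable rewards. For a policy $\pi$, let $\eta_\pi(\xi)$ be the law of the return from $\xi\in\Xi$.

We write $\mathscr P_2$ for the distributions on $\mathbb R$ with finite variance, $m(\mu)$ and $\sigma(\mu)$ for the mean and standard deviation of $\mu$, and $\langle\mu,g\rangle=\int g\,d\mu$. The $p$-Wasserstein distance is $W_p$. In particular, $W_1(\mu,\nu)$ is the supremum of $\langle\mu-\nu,g\rangle$ over 1-Lipschitz $g$. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

### 2.1 Bellman updates

Let $f_{r,\beta}(z)=r+\beta z$. A *Bellman update* is an operator on $\mathscr P_2^\Xi$ of the form

$$(\mathcal T\eta)(\xi)=\mathbb E\big[(f_{R,\beta})_\#\eta(\xi')\big].\tag{1}$$

The random triple $(R,\beta,\xi')\in\mathbb R\times[0,1]\times\Xi$ may have any law, depending on $\xi$, with $\mathbb ER^2<\infty$.

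The distributional Bellman operator $\mathcal T^\pi$ draws $(R,\xi')$ from the MDP and sets $\beta=\gamma$. It is a $\gamma$-contraction in $\max_\xi W_2$, with fixed point $\eta_\pi$ (Bellemare et al., 2017). The temporal-difference (TD) mixture update

$$\eta(\xi)\leftarrow(1-\alpha)\eta(\xi)+\alpha(f_{r,\gamma})_\#\eta(\xi')$$

also has the form (1). Its triple is the observed $(r,\gamma,\xi')$ with probability $\alpha$, and $(0,1,\xi)$ otherwise. Asynchronous, multi-step and undiscounted updates are covered in the same way.

### 2.2 Statistics and imputation strategies

Following Rowland et al. (2019), a set of statistics is a map $s$ from distributions to $\mathbb R^K$. An imputation strategy $\Psi$ assigns to each attainable value of $s$ a distribution with that value. Given Bellman updates $\mathcal T_1,\mathcal T_2,\dots$, we compare the uncompressed and compressed iterates

$$\eta_n=\mathcal T_n\eta_{n-1},\qquad \hat\eta_n(\xi)=\Psi\big(s((\mathcal T_n\hat\eta_{n-1})(\xi))\big),\qquad \hat\eta_0=\eta_0.\tag{2}$$

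Categorical DRL (CDRL) stores the averages of the distribution function over the cells of a fixed grid. Quantile DRL (QDRL; Dabney et al., 2018) stores the quantiles at levels $(2k-1)/(2K)$.

The standard analysis of (2) bounds the error of one imputation and sums it over the effective horizon. This is the approach of Rowland et al. (2019), of Marthe et al. (2023) for undiscounted problems, and of Wenliang et al. (2024) for mean embeddings. Gerstenberg et al. (2024) use it to treat unbounded rewards, with representations that grow during the iteration. Our analysis instead shows that the errors of successive imputations largely cancel.

## 3. Statistics for all environments

A guarantee for all MDPs needs a unit of measurement. We use the spread of the distribution being learnt.

**Definition 3.1 (Universal closedness).** The pair $(s,\Psi)$ is *universally $\varepsilon$-closed* if, for every MDP, discount factor and policy, the iterates (2) with $\mathcal T_n=\mathcal T^\pi$ and $\eta_0\equiv\delta_0$ satisfy

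$$\limsup_{n\to\infty}W_1(\hat\eta_n(\xi),\eta_\pi(\xi))\le\varepsilon\,\sigma(\eta_\pi(\xi))\qquad\text{for all }\xi\in\Xi.$$

The distance $W_1$ is the average error over all quantile levels. It is thus the continuous form of the criterion that Rowland et al. (2019) apply to QDRL, and it does not depend on how the statistics are parametrised.

**Lemma 3.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $K$ and every imputation strategy, none of the following is universally $\varepsilon_0$-closed: (i) the first $K$ moments; (ii) the CDRL statistics; (iii) the QDRL statistics. This remains true if rewards are required to have moments of all orders.*

The three failures have different causes. Moments are dominated by the far tails, a fixed grid cannot follow the scale of the return, and quantiles ignore rare events that recur many times.

### 3.1 Standardised circular moments

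We avoid these problems by using the mean and variance, which are learnt exactly, as a coordinate system for the other statistics. A *frame* is a complex number $w=m+i\sigma$ with $\sigma>0$. For $z\in\mathbb R$ and $k\in\mathbb Z$, put

$$u=\frac{z-m}{\sigma},\qquad\theta=2\arctan u,\qquad\Omega_w(z)=\frac{|z-w|^2}{2\sigma}=\frac{\sigma(1+u^2)}2,\qquad h^k_w(z)=\Omega_w(z)e^{ik\theta}.$$

Since $e^{i\theta}=(1+iu)/(1-iu)$, we have $h_w^{\pm1}=\sigma(1\pm iu)^2/2$. Hence $h_w^{-1},h_w^0,h_w^1$ span the quadratic polynomials.

**Definition 3.3 (Standardised circular moments).** For $\mu\in\mathscr P_2$ with $\sigma(\mu)>0$, let $w=m(\mu)+i\sigma(\mu)$ and

$$c_k(\mu)=\frac{\langle\mu,h^k_w\rangle}{\sigma(\mu)}=\mathbb E\left[\frac{1+U^2}{2}\left(\frac{1+iU}{1-iU}\right)^k\right],$$

where $U$ is a standardised sample from $\mu$. For Dirac measures, set $c_k=0$. For $N\ge2$, our statistics are $s=(m,\sigma,c_2,\dots,c_N)$. They comprise $K=2N$ real numbers.

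The $c_k$ are unchanged by increasing affine maps. They are the trigonometric moments $\int e^{ik\theta}d\mu^\circ$ of a measure $\mu^\circ$ on the circle, obtained by weighting $\mu$ by $(1+u^2)/2$ and changing variable to $\theta$. It has $c_0=1$, $c_1=0$ and no atom at $\theta=\pi$.

Conversely, take any measure with these three properties, weight it by $1+\cos\theta$, and map $\theta$ to $m+\sigma\tan(\theta/2)$. The result is the unique distribution with mean $m$, standard deviation $\sigma$ and that circle measure.

### 3.2 An imputation strategy

We impute the circle measure by the maximum entropy method of Burg (1975). Let $\Phi$ be a monic polynomial of degree $N$ minimising

$$\kappa=\int|\Phi(e^{i\theta})|^2d\mu^\circ.$$

This is a Toeplitz least-squares problem that involves only $c_0,\dots,c_N$.

- If $\kappa>0$, the zeros of $\Phi$ lie in the open unit disc, and the density $\kappa/(2\pi|\Phi(e^{i\theta})|^2)$ has moments $c_0,\dots,c_N$. This is the Bernstein–Szegő approximation (Simon, 2005, Section 1.7). We impute this density.
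- If $\kappa=0$, every measure with these moments is supported on the zeros of $\Phi$. There are at most $N$ of them, so the moments determine the measure, and we impute it.

Mapping the result back to the line defines the imputation strategy $\Psi_{\rm B}$. When $\sigma=0$, it returns $\delta_m$.

> **Algorithm 1 (DRL with standardised circular moments).** To update the pair $\xi$:
> 1. Impute a distribution with $\Psi_{\rm B}$ at each pair $\xi'$ appearing in (1).
> 2. Form the target mixture (1), from either a model or a sampled transition.
> 3. Store the target's mean, standard deviation and $c_2,\dots,c_N$.

The only parameter of the representation is $K$. Its ingredients are classical. Expansion in coordinates attached to the mean and variance goes back to the moment method of Grad (1949), and powers of $(1+iu)/(1-iu)$ are a standard basis for computation on the line (Weideman, 1995). Maximum entropy reconstruction from polynomial moments is used by Gan et al. (2018) and Bringas Miranda et al. (2026).

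## 4. Analysing the approximation error

### 4.1 Errors do not accumulate

The following is our main result.

**Theorem 4.1.** *Let $\mathcal T_1,\mathcal T_2,\dots$ be any Bellman updates, and let $\eta_0$ take values in the range of $\Psi_{\rm B}$, for example $\eta_0\equiv\delta_0$. Under Algorithm 1, for every $n$ and $\xi$, the distributions $\hat\eta_n(\xi)$ and $\eta_n(\xi)$ have the same mean and variance, and*

$$W_1(\hat\eta_n(\xi),\eta_n(\xi))\le\frac{C\,\sigma(\eta_n(\xi))}{K}.$$

**Corollary 4.2.** *The pair $(s,\Psi_{\rm B})$ is universally $C/K$-closed. More precisely, the dynamic programming iterates satisfy*

$$W_1(\hat\eta_n(\xi),\eta_\pi(\xi))\le\frac{C\,\sigma(\eta_\pi(\xi))}K+C\gamma^n\max_{\xi'}W_2(\eta_0(\xi'),\eta_\pi(\xi')).$$

*The compressed update has a fixed point, and every fixed point satisfies this bound without the last term.*

Theorem 4.1 is deterministic, so it applies along every sample path of TD learning, for any step sizes in $[0,1]$. It also applies to control. If actions and bootstrap targets are chosen from estimated means, as in Q-learning, the compressed and uncompressed agents make identical choices when given the same randomness. Any $W_1$ guarantee for the uncompressed algorithm therefore transfers to Algorithm 1, with the additional term in Theorem 4.1.

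The bound passes to every statistic that is Lipschitz in $W_1$, including expectiles and conditional value-at-risk. Taking $R=0$ and $\beta=1$ gives a consequence outside reinforcement learning. We obtain a deterministic mergeable summary, in the sense of Agarwal et al. (2013), with $O(1/\varepsilon)$ real entries and $W_1$ error $\varepsilon\sigma$ after any number of merges.

The proof follows a smoothed test function along a trajectory. The law of total variance bounds the total squared movement of the frame, an idea familiar from sample complexity analyses (Azar et al., 2013). This controls all second-order errors. First-order errors cancel, except for their correlation with the movement of the frame. We bound this correlation by the *square root* of the corresponding error for a derivative of the test function. That derivative is again a combination of the stored statistics, so the argument can be repeated about $K/12$ times, gaining a square root each time.

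### 4.2 Robustness to the imputation strategy

The specific form of $\Psi_{\rm B}$ is needed only at the end of this recursion. Without it, the number of updates enters with an exponentially small power.

**Theorem 4.3.** *Fix $n\ge1$ and $\hat\eta_0=\eta_0\in\mathscr P_2^\Xi$. For $1\le t\le n$, let $\hat\eta_t(\xi)$ be any distribution that has the mean and variance of $(\mathcal T_t\hat\eta_{t-1})(\xi)$ and matches its $c_2,\dots,c_N$ to within $1/(Kn)$. Then*

$$W_1(\hat\eta_n(\xi),\eta_n(\xi))\le\frac{C\,\sigma(\eta_n(\xi))}K\;n^{8\cdot2^{-K/12}}.$$

The last factor is bounded for $n\le2^{2^{K/12}}$. With $K=200$, this permits more than $2^{100000}$ updates. The imputations may be chosen adversarially, and the circular moments need only be matched to $O(\log(Kn))$ bits.

### 4.3 Optimality

Call a set of statistics *continuous* if it is $W_\infty$-continuous on the finitely supported distributions other than Dirac measures. This includes moments, quantiles, expectiles, the CDRL statistics and those of Definition 3.3.

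**Theorem 4.4.** *Let $s$ be any $K$ continuous statistics, and let $\Psi$ be any map from their values to distributions. There are finitely supported, non-Dirac distributions $\mu$ and $\nu$ such that*

$$\text{(i)}\quad W_1(\Psi(s(\mu)),\mu)\ge\frac{\sigma(\mu)}{6K},\qquad\text{(ii)}\quad W_1(\Psi(s(\nu)),\nu)\ge\frac1{12}\,\mathbb E_{Z\sim\nu}|Z-m(\nu)|.$$

In a one-step problem with reward law $\mu$, the learnt distribution is $\Psi(s(\mu))$. Part (i) and Corollary 4.2 therefore show that the best $\varepsilon$ attainable in Definition 3.1 with $K$ continuous statistics is $\Theta(1/K)$. Part (ii) shows that the unit of measurement cannot be reduced to the mean absolute deviation, however many statistics are used.

### 4.4 A contractive variant

Corollary 4.2 confines the iterates to a ball of optimal radius, but does not assert that they converge. Convergence can be obtained from the same statistics by allowing signed imputations. Let $\Psi_{\rm lin}$ impute the signed circle density $\frac1{2\pi}\sum_{|k|\le N}c_ke^{-ik\theta}$, where $c_{-k}=\overline{c_k}$. Given the means and variances, the update of $c_2,\dots,c_N$ is then affine, as in the sketch operators of Wenliang et al. (2024).

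For a signed measure $\lambda$ with $\int(1+z^2)\,d|\lambda|<\infty$ that annihilates quadratic polynomials, define

$$\|\lambda\|_*^2=\sum_{|k|\ge2}\frac{|\langle\lambda,h_w^k\rangle|^2}{|k|^3-|k|}.$$

This norm turns out not to depend on $w$. For compactly supported $\lambda$, it is the maximum mean discrepancy with kernel $(z-z')^2\log|z-z'|$.

**Theorem 4.5.** *Set the means and variances to their true values, which solve their own Bellman equations. Then dynamic programming with $\Psi_{\rm lin}$ is a $\gamma$-contraction in $\max_\xi\|\cdot\|_*$. Its unique fixed point $\hat\eta$ satisfies*

$$\|\hat\eta(\xi)-\eta_\pi(\xi)\|_*\le C\,\sigma(\eta_\pi(\xi))/K.$$

*For every 1-Lipschitz $g$, an explicit linear functional of $\hat\eta(\xi)$ is within $C\sigma(\eta_\pi(\xi))K^{-2/3}$ of $\langle\eta_\pi(\xi),g\rangle$.*

## 5. Conclusion

One set of $K$ statistics, chosen without reference to the environment, learns every finite-variance return distribution to within $O(1/K)$ standard deviations, and this rate is optimal. A lack of Bellman closedness therefore need not cause errors to grow with the horizon.

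The results are tabular, and we have not optimised the constants, which are large in our proof. We do not know whether a single algorithm can combine the contraction property of Theorem 4.5 with the $W_1$ rate of Theorem 4.1. Vector rewards, rewards with finite $p$-th moment for $1<p<2$, and function approximation are natural further directions.

## References

Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z., and Yi, K. Mergeable summaries. *ACM Transactions on Database Systems*, 2013.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Bellemare, M. G., Dabney, W., and Munos, R. A distributional perspective on reinforcement learning. *ICML*, 2017.

Bringas Miranda, J., Garivier, A., and Cappé, O. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

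Burg, J. P. *Maximum Entropy Spectral Analysis*. PhD thesis, Stanford University, 1975.

Dabney, W., Rowland, M., Bellemare, M. G., and Munos, R. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

DeVore, R. A., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.

Gan, E., Ding, J., Tai, K. S., Sharan, V., and Bailis, P. Moment-based quantile sketches for efficient high cardinality aggregation queries. arXiv:1803.01969, 2018.

Gerstenberg, J., Neininger, R., and Spiegel, D. On policy evaluation algorithms in distributional reinforcement learning. arXiv:2407.14175, 2024.

Grad, H. On the kinetic theory of rarefied gases. *Communications on Pure and Applied Mathematics*, 1949.

Heyde, C. C. On a property of the lognormal distribution. *Journal of the Royal Statistical Society B*, 1963.

Marthe, A., Garivier, A., and Vernade, C. Beyond average return in Markov decision processes. *NeurIPS*, 2023.

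Rowland, M., Dadashi, R., Kumar, S., Munos, R., Bellemare, M. G., and Dabney, W. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

Simon, B. *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

Sobel, M. J. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 1982.

Weideman, J. A. C. Computing the Hilbert transform on the real line. *Mathematics of Computation*, 1995.

Wenliang, L. K., Delétang, G., Aitchison, M., Hutter, M., Ruoss, A., Gretton, A., and Rowland, M. Distributional Bellman operators over mean embeddings. *ICML*, 2024.

# Appendices

## A. Proofs of results from Section 3

**Proof of Lemma 3.2.** Taking $\gamma=0$ shows that universal $\varepsilon$-closedness requires $W_1(\Psi(s(\mu)),\mu)\le\varepsilon\sigma(\mu)$ for every reward law $\mu$. In particular, $\Psi(s(\delta_z))=\delta_z$.

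(i) Let $p$ be the standard lognormal density. The distinct densities $p(z)$ and $p(z)(1+\sin(2\pi\log z))$ share all their moments (Heyde, 1963). They receive the same imputation, so one of them incurs error at least half their $W_1$ distance. This is a fixed positive multiple of their common standard deviation.

(ii) Choose $z$ and $a>0$ with $[z-a,z+a]$ inside one grid cell. Then $\mu=\frac12(\delta_{z-a}+\delta_{z+a})$ has the same statistics as $\delta_z$. It is imputed as $\delta_z$, with error $a=\sigma(\mu)$.

(iii) We use the MDP of Bringas Miranda et al. (2026, Proposition 3). A waiting state has reward $0$, and is left with probability $p=1/(4K)$ at each step. The next state pays $1$ and leads to an absorbing state with reward $0$. All stored quantiles of $(1-p)\delta_0+p\delta_\gamma$ are zero, so the estimate at the waiting state remains $\delta_0$. The true return is $\gamma^\tau$, with $\tau$ geometric. As $\gamma\to1$, the error tends to $1$ and the standard deviation tends to $0$. ∎

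## B. Proofs of results from Sections 4.1 and 4.2

### B.1 Unrolling the updates

Fix $\xi$ and the number of updates $T=n$. Starting from $\xi_0=\xi$, draw $(R_t,\beta_t,\xi_{t+1})$ from the law defining $\mathcal T_{T-t}$ at $\xi_t$, for $0\le t<T$. Let $\mathbb E_t$ denote expectation given the first $t$ triples. Define the random distributions

$$\nu_t=(f_{R_0,\beta_0}\circ\dots\circ f_{R_{t-1},\beta_{t-1}})_\#\,\hat\eta_{T-t}(\xi_t).$$

Then $\nu_0=\hat\eta_T(\xi)$ and $\mathbb E\nu_T=\eta_T(\xi)$. By affine invariance, the following holds under the hypotheses of either theorem.

> **(M)** $\nu_t$ and $\mathbb E_t\nu_{t+1}$ have the same mean and variance, and their $c_2,\dots,c_N$ differ by at most $1/(KT)$.

In Theorem 4.1, each $\nu_t$ also lies in the range of $\Psi_{\rm B}$.

By (M), $\nu_0$ and $\mathbb E\nu_T$ have the same mean and variance. It remains to bound $W_1(\nu_0,\mathbb E\nu_T)$. This is zero if $\sigma(\nu_0)=0$, so we rescale to $\sigma(\nu_0)=1$.

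Let $w_t=m_t+i\sigma_t$ be the frame of $\nu_t$, and let $\rho_t=|w_{t+1}-w_t|/\sigma_t$. Once $\sigma_t=0$, the process is almost surely constant, and we set $\rho_t=0$. By (M),

$$\mathbb E_tm_{t+1}=m_t,\qquad\mathbb E_t[(m_{t+1}-m_t)^2+\sigma_{t+1}^2]=\sigma_t^2.$$

Expanding $|w_{t+1}-w_t|^2$ and telescoping gives

$$\mathbb E_t[\sigma_t\rho_t^2]=2(\sigma_t-\mathbb E_t\sigma_{t+1}),\qquad\mathbb E\sigma_t\le1,\qquad\sum_{t<T}\mathbb E[\sigma_t\rho_t^2]\le2.\tag{3}$$

### B.2 Drift and quadratic variation

A *field* is a measurable family of functions $f_w(z)$, indexed by frames and smooth in $w$ for each $z$. It takes values in a separable Hilbert space, which is $\mathbb C$ except in Appendix D. Define

$$\|f\|=\sup_{w,z}\frac{|f_w(z)|}{\Omega_w(z)},\qquad\nabla_1=\sigma\partial_m,\qquad\nabla_2=\sigma\partial_\sigma.$$

A *derivative of order $j$* is a field $\nabla_{a_1}\cdots\nabla_{a_j}f$. Let $\|f\|_j$ be the largest norm of a derivative of order at most $j$.

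Put $Y_t(f)=\langle\nu_t,f_{w_t}\rangle/\sigma_t$. When $\sigma_t=0$, we read both $f_{w_t}$ and $Y_t(f)$ as zero. Since $\langle\nu_t,\Omega_{w_t}\rangle=\sigma_t$, we have $|Y_t(f)|\le\|f\|$. The *drift* and *quadratic variation* of $f$ are

$$D(f)=\sum_{t<T}\mathbb E\big|\mathbb E_t\langle\nu_{t+1},f_{w_{t+1}}-f_{w_t}\rangle\big|,\qquad Q(f)=\sum_{t<T}\mathbb E\big[\sigma_{t+1}|Y_{t+1}(f)-Y_t(f)|^2\big].$$

Since also $\mathbb E_t\langle\nu_{t+1},\Omega_{w_t}\rangle=\sigma_t$, we have the crude bounds

$$D(f)\le2T\|f\|,\qquad Q(f)\le4T\|f\|^2.\tag{4}$$

In the next two proofs we drop the index $t$, and use primes for $t+1$.

**Lemma B.1.** *Every field with $\|f\|_2<\infty$ satisfies*

$$D(f)\le C\|f\|_2+2\sqrt{Q(\nabla_1f)}+2\sqrt{Q(\nabla_2f)}.$$

*Proof.* We first claim that

$$\langle\nu',f_{w'}-f_w\rangle=(m'-m)Y'(\nabla_1f)+(\sigma'-\sigma)Y'(\nabla_2f)+\mathcal E,\qquad|\mathcal E|\le C\|f\|_2\,\sigma\rho^2.\tag{5}$$

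Suppose $\rho\le1/2$. Every $v$ on the segment from $w$ to $w'$ has $\operatorname{Im}v\in[\sigma/2,3\sigma/2]$ and $|z-v|\le2|z-w'|$. Hence $\Omega_v\le12\,\Omega_{w'}$. We have the operator identities

$$\sigma^2\partial_m^2=\nabla_1^2,\qquad\sigma^2\partial_m\partial_\sigma=\nabla_1\nabla_2,\qquad\sigma^2\partial_\sigma^2=\nabla_2^2-\nabla_2.$$

The second partial derivatives of $f$ along the segment are therefore at most $C\|f\|_2\,\Omega_{w'}(z)/\sigma^2$. Taylor expansion about $w'$, integrated against $\nu'$, gives (5).

Suppose $\rho>1/2$. Then $\langle\nu',\Omega_{w'}\rangle\le\sigma(1+\rho)$ and $\langle\nu',\Omega_w\rangle\le\sigma(1+\rho)^2$. So the left side of (5) and both linear terms are each at most $C\|f\|_1\sigma\rho^2$. This case includes $\sigma'=0$, and the claim follows.

Now substitute $Y'=Y+(Y'-Y)$ in (5). By (3), the two terms containing $Y$ have conditional expectations $0$ and $-\frac12Y(\nabla_2f)\,\mathbb E_t[\sigma\rho^2]$.

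Each term containing $Y'-Y$ is at most $\sigma\rho|Y'-Y|$. When $\rho>1/2$, this is at most $4\|f\|_1\sigma\rho^2$. When $\rho\le1/2$, we have $\sigma\le2\sigma'$, so it is at most

$$\sqrt{2\sigma\rho^2}\,\sqrt{\sigma'|Y'-Y|^2}.$$

Sum over $t$, and apply Cauchy–Schwarz and (3). ∎

Call a field *matched* if

$$\sum_{t<T}\mathbb E\big|\langle\mathbb E_t\nu_{t+1}-\nu_t,f_{w_t}\rangle\big|\le\|f\|.$$

**Lemma B.2.** *A matched field satisfies $Q(f)\le3\|f\|^2+2\|f\|D(f)$.*

*Proof.* Expanding the square verifies the identity

$$\sigma'|Y'-Y|^2=\big(\sigma'|Y'|^2-\sigma|Y|^2\big)+(\sigma'-\sigma)|Y|^2-2\operatorname{Re}\,(Y,\ \sigma'Y'-\sigma Y).$$

Take expectations and sum over $t$. The first term telescopes to at most $\|f\|^2$. The second has non-positive conditional expectation, by (3). For the third,

$$\mathbb E_t[\sigma'Y'-\sigma Y]=\mathbb E_t\langle\nu',f_{w'}-f_w\rangle+\langle\mathbb E_t\nu'-\nu,f_w\rangle.$$

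Its total contribution is therefore at most $2\|f\|(D(f)+\|f\|)$. ∎

Alternating the two lemmas gives the key estimate.

**Lemma B.3.** *Let $A,M\ge1$, $\varepsilon>0$ and $J\ge0$. Suppose that:*

- *$\|f\|_j\le\varepsilon A^{(j+1)^2}$ for $j\le J+1$;*
- *the derivatives of orders $1,\dots,J$ are matched;*
- *every derivative of order $J$ has drift at most $\varepsilon M$.*

*Then $D(f)\le C_A\,\varepsilon M^{2^{-J}}$, where $C_A$ depends only on $A$.*

*Proof.* Let $y_j$ be the maximum of $1$ and of $D(\cdot)/\varepsilon$ over the derivatives of order $j$. Lemmas B.1 and B.2 give $y_j\le CA^{(j+3)^2}\sqrt{y_{j+1}}$ for $j<J$. Hence

$$y_0\le M^{2^{-J}}\prod_{j\ge0}\big(CA^{(j+3)^2}\big)^{2^{-j}},$$

and the product converges. ∎

### B.3 Smoothing a test function

The *profile* of a scalar field is $F_w(\theta)=f_w(z)/\Omega_w(z)$, regarded as a function of $\theta$. The profile of $h^k$ is $e_k(\theta)=e^{ik\theta}$.

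A field has *degree at most $N$* if $f_w=\sum_{|k|\le N}b_k(w)h^k_w$. The $b_k$ are Fourier coefficients of the profile, so $|b_k|\le\|f\|$. By (M), the terms with $|k|\le1$ have equal integrals under $\nu_t$ and $\mathbb E_t\nu_{t+1}$. There are fewer than $K$ other terms, and their integrals each differ by at most $\|f\|\sigma_t/(KT)$. Thus **every field of degree at most $N$ is matched.**

Next, we have $\nabla_1u=-1$, $\nabla_2u=-u$, $d\theta/du=1+\cos\theta$ and $2u/(1+u^2)=\sin\theta$. The chain rule then shows that, for a smooth profile, $\nabla_af$ has profile

$$\nabla_aF_w+\mathcal L_aF_w,\qquad\text{where}\quad\mathcal L_aF=v_a'F-v_aF',\quad v_1=1+\cos\theta,\quad v_2=\sin\theta.\tag{6}$$

Here $\nabla_aF_w$ is taken at fixed $\theta$. Each $\mathcal L_a$ is a linear combination, with coefficients of modulus at most $1$, of the operators

$$\ell_q e_k=(q-k)e_{k+q},\qquad q\in\{-1,0,1\}.$$

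Let $\chi$ be the indicator of $[-3/2,3/2]$ convolved with the uniform laws on $[-2^{-i},2^{-i}]$ for all $i\ge2$. Then $0\le\chi\le1$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Placing one derivative on each of the first $r$ uniform factors gives $\|\chi^{(r)}\|_\infty\le2^{(r+1)^2}$.

Regard a function $g$ as a field that is constant in $w$. Let $G_w$ be its profile, with Fourier coefficients $\widehat G_w(k)$. For an integer $L\ge1$, define

$$P_wg=\sum_k\chi(k/L)\,\widehat G_w(k)\,h_w^k,\qquad f^g_w=P_wg-g.$$

Finally, let $B_{d,\psi}$ be the operator $e_k\mapsto\psi(k/L)e_{k+d}$.

**Lemma B.4.** *There is an absolute constant $A$ such that the following holds whenever $G_w(\theta)$ is jointly smooth in $w$ and in $\theta$ on the whole circle.*

*(i) Each derivative of $f^g$ of order $j\ge1$ has profile $BG_w$, for an operator $B$ independent of $g$ and $w$. This operator is a sum of at most $3^j$ operators $B_{d,\psi}$ with*

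$$|d|\le j,\qquad\|\psi\|_{C^3}\le A^{(j+1)^2},\qquad\operatorname{supp}\psi\subseteq\{x:1-j/L\le|x|\le2+j/L\}.$$

*In particular, the derivative has degree at most $2L+2j$.*

*(ii) If $g$ is 1-Lipschitz, $L\ge2$ and $0\le j\le L/2$, then $\|f^g\|_j\le A^{(j+1)^2}/L$.*

*Proof.* (i) Since $\nabla_ag=0$, equation (6) gives $\nabla_aG_w=-\mathcal L_aG_w$. Applying $\nabla_a$ to a field with profile $BG_w$ therefore replaces $B$ by the commutator $[\mathcal L_a,B]$.

The field $f^g$ has $B=B_{0,\chi}-I$, and the identity disappears at the first commutator. Evaluating on $e_k$ shows that $[\ell_q,B_{d,\psi}]=B_{d+q,\psi^+}$, where

$$\psi^+(x)=(x-q/L)\,L\,\big[\psi(x+q/L)-\psi(x)\big]-d\,\psi(x).$$

At the first step, $d=0$ and $\psi=\chi$, so $\psi^+$ has the support claimed for $j=1$. Each later step widens the support by at most $1/L$.

At step $i$, the mean value theorem and the product rule give $\|\psi^+\|_{C^r}\le C(i+r)\|\psi\|_{C^{r+1}}$. After $j$ steps,

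$$\|\psi\|_{C^3}\le(C(j+3))^j\,2^{(j+4)^2}\le A^{(j+1)^2}.$$

(ii) Fix $w$. For $j\le L/2$, the operators in (i) annihilate $e_0$ and $e_{\pm1}$, as does $B_{0,\chi}-I$. We may therefore replace $G_w$ by the profile $G$ of $g-g(m)$. Since $dz/d\theta=\Omega_w$,

$$|G'(\theta)|=\left|g'(z)-\frac{2(z-m)(g(z)-g(m))}{|z-w|^2}\right|\le3.\tag{7}$$

For $\psi$ supported in $[-3,3]$, write $\psi(x)=\int\check\psi(y)e^{ixy}dy$. Integration by parts gives $|\check\psi(y)|\le C\|\psi\|_{C^3}(1+|y|)^{-3}$. Consequently,

$$|B_{0,\psi}G(\theta)-\psi(0)G(\theta)|=\left|\int\check\psi(y)\big[G(\theta+y/L)-G(\theta)\big]dy\right|\le\frac{C\|\psi\|_{C^3}}L.$$

For $j=0$, use $\chi(0)=1$. For $j\ge1$, use $\psi(0)=0$ and $|B_{d,\psi}G|=|B_{0,\psi}G|$. Enlarging $A$ absorbs the factor $C3^j$. ∎

By (7) and Parseval's identity, a 1-Lipschitz $g$ also satisfies

$$\sum_{|k|\ge2}k^2|\widehat G_w(k)|^2\le9,\qquad\sum_{|k|\ge2}|\widehat G_w(k)|\le C.\tag{8}$$

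**Proof of Theorem 4.3.** Both distributions are within $W_1$ distance $1$ of $\delta_{m_0}$, so we may assume $N\ge12$. Set

$$L=\lfloor N/3\rfloor,\qquad J=\lfloor L/2\rfloor-2>K/12-3.$$

By truncation and mollification, it suffices to test against smooth, compactly supported, 1-Lipschitz $g$. Such functions have smooth profiles.

Let $S_t=\langle\nu_t,g+f^g_{w_t}\rangle$. When $\sigma_t>0$,

$$\mathbb E_tS_{t+1}-S_t=\langle\mathbb E_t\nu_{t+1}-\nu_t,P_{w_t}g\rangle+\mathbb E_t\langle\nu_{t+1},f^g_{w_{t+1}}-f^g_{w_t}\rangle,$$

and when $\sigma_t=0$ the increment vanishes. By (M) and (8), the first term on the right has modulus at most $C\sigma_t/(KT)$. Summing over $t$ gives

$$|\langle\mathbb E\nu_T-\nu_0,g\rangle|\le2\|f^g\|+C/K+D(f^g)\le C/K+D(f^g).\tag{9}$$

By Lemma B.4, the derivatives of $f^g$ of orders $1,\dots,J+2$ have degree at most $3L\le N$, and are therefore matched. Apply Lemma B.3 with $\varepsilon=1/L$. By (4), we may take $M=2TA^{(J+1)^2}$. This yields $D(f^g)\le CT^{2^{-J}}/K$, and the theorem follows from (9). ∎

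### B.4 Removing the dependence on the number of updates

For Theorem 4.1, we need a replacement for (4) that does not involve $T$. A bound exponential in $N$ suffices, since it will be raised to the power $2^{-J}$.

**Lemma B.5.** *If $\mu$ and $\nu$ are non-Dirac distributions in the range of $\Psi_{\rm B}$, then*

$$|c_{N+1}(\mu)-c_{N+1}(\nu)|\le4^N\max_{|k|\le N}|c_k(\mu)-c_k(\nu)|.$$

*Proof.* Let $\Phi_\mu$ and $\Phi_\nu$ be the polynomials of Section 3.2. When $\kappa=0$, place any zeros not needed for the support at the origin. All zeros then lie in the closed unit disc.

Write $\zeta=e^{i\theta}$. We claim that $\int\zeta^{1-N}p(\zeta)\Phi_\mu(\zeta)\,d\mu^\circ=0$ for every polynomial $p$. If $\kappa=0$, the integrand vanishes on the support. Otherwise the integral equals

$$\frac\kappa{2\pi}\int\frac{\zeta\,p(\zeta)}{\Phi_\mu^*(\zeta)}\,d\theta,\qquad\Phi_\mu^*(\zeta)=\zeta^N\overline{\Phi_\mu(1/\bar\zeta)}.$$

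The polynomial $\Phi_\mu^*$ has no zeros in the closed disc, so this vanishes by the mean value property.

It follows that $\zeta^{1-N}\Phi_\mu\Phi_\nu$ integrates to zero against both $\mu^\circ$ and $\nu^\circ$. This function is $\zeta^{N+1}$ plus a combination of $\zeta^{1-N},\dots,\zeta^N$, whose coefficients have moduli summing to at most $4^N$. Subtracting the two integrals proves the lemma. ∎

**Lemma B.6.** *If every $\nu_t$ lies in the range of $\Psi_{\rm B}$, then every field of degree at most $N$ satisfies $Q(f)\le C^N\|f\|_1^2$.*

*Proof.* We have $Y_t(h^k)=c_k(\nu_t)$. Let $\bar Q=\max_{|k|\le N}Q(h^k)$, which is finite by (4). Lemma B.5 gives

$$Q(h^{\pm(N+1)})\le16^N(2N+1)\bar Q.$$

Let $|k|\le N$. By (6), $\nabla_ah^k$ is a combination of $h^{k-1},h^k,h^{k+1}$ with constant coefficients of modulus at most $N+1$. Similarly, $\|h^k\|_2\le CN^2$. Since $\sqrt Q$ is a seminorm, Lemmas B.1 and B.2 give $\bar Q\le C^N(1+\sqrt{\bar Q})$. Hence $\bar Q\le C^N$.

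Now let $f_w=\sum_{|k|\le N}b_k(w)h_w^k$. Taking Fourier coefficients in (6) gives $|\nabla_ab_k|\le CN\|f\|_1$. Together with $|b_k|\le\|f\|$, this shows that, when $\sigma_{t+1}>0$,

$$|b_k(w_{t+1})-b_k(w_t)|\le CN\|f\|_1\min(\rho_t,1).$$

Since $|c_k|\le1$, it follows that

$$|Y_{t+1}(f)-Y_t(f)|\le\|f\|\sum_{|k|\le N}|c_k(\nu_{t+1})-c_k(\nu_t)|+CN^2\|f\|_1\min(\rho_t,1).$$

Square, multiply by $\sigma_{t+1}$, take expectations and sum. The first term is controlled by $\bar Q$. The second is controlled by (3), because $\sigma_{t+1}\min(\rho_t,1)^2\le2\sigma_t\rho_t^2$. ∎

**Proof of Theorem 4.1.** Take $g$, $L$ and $J$ as in the proof of Theorem 4.3. The derivatives of $f^g$ of order $J+1$ have degree at most $N$. By Lemmas B.1, B.6 and B.4(ii), each derivative of order $J$ therefore has drift at most

$$C^N\|f^g\|_{J+2}\le C^NA^{(J+3)^2}/L.$$

Apply Lemma B.3 with $\varepsilon=1/L$ and $M=C^NA^{(J+3)^2}$. Since $N<6J+18$, the quantity $M^{2^{-J}}$ is bounded by an absolute constant. Thus $D(f^g)\le C/K$, and (9) completes the proof. ∎

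**Proof of Corollary 4.2.** The displayed bound follows from Theorem 4.1, the contraction property of $\mathcal T^\pi$, and the inequalities $W_1\le W_2$ and $|\sigma(\mu)-\sigma(\nu)|\le W_2(\mu,\nu)$. For a fixed point, start the iteration there and let $n\to\infty$.

For existence, fix the true means and variances, which the update preserves. Let $\mathcal C$ be the compact convex set of vectors $(c_2,\dots,c_N)$ arising from probability measures on the circle with $c_1=0$. An atom at $\theta=\pi$ is now allowed.

The rule of Section 3.2 assigns a circle measure to each point of $\mathcal C$, and it is weakly continuous. Where $\kappa>0$, this follows from the formula for the density. Where $\kappa=0$, it follows from compactness and uniqueness of the measure.

Consider a pair with frame $w$, and a successor whose frame after applying $f_{r,\gamma}$ is $w'$, with $\sigma,\sigma'>0$. The update weights the successor's circle measure by $\sigma'\Omega_w/(\sigma\Omega_{w'})$ and changes the angular variable. The change of variable extends to a homeomorphism of the circle that fixes $\pi$. The weight is $O(1+r^2)$ and extends continuously to $\pi$, with value $\sigma'^2/\sigma^2$. Successors with $\sigma'=0$ contribute a fixed measure with no atom at $\pi$.

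The update thus extends to a continuous self-map of a finite product of copies of $\mathcal C$. It has a fixed point by Brouwer's theorem.

At this fixed point, let $v(\xi)$ be the variance at $\xi$ times the imputed mass at $\pi$. The imputation either has a density or returns the target measure itself. Hence $v(\xi)\le\gamma^2\max_{\xi'}v(\xi')$, so $v=0$. The fixed point therefore consists of distributions on $\mathbb R$ with the prescribed statistics. ∎

## C. Proofs of results from Section 4.3

**Proof of Theorem 4.4.** We use the Borsuk–Ulam method of DeVore et al. (1989). For a unit vector $a\in\mathbb R^{K+1}$, let $p_a$ be the polynomial of degree at most $K$ with coefficients $a$. At most $K$ of the values $p_a(1),\dots,p_a(2K)$ vanish, so their $K$-th largest modulus $b(a)$ is positive.

Let $t_i(a)$ be $p_a(i)/b(a)$, clipped to $[-1,1]$. The map $a\mapsto t(a)$ is continuous and odd, and $\sum_i|t_i(a)|\ge K$.

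Let $(\mu_t)_{t\in[-1,1]^{2K}}$ be a $W_\infty$-continuous family of finitely supported, non-Dirac distributions. The Borsuk–Ulam theorem gives $t=t(a)$ with $s(\mu_t)=s(\mu_{-t})$. One of these two distributions then has error at least $\frac12W_1(\mu_t,\mu_{-t})$.

(i) Take $\mu_t=\frac1{2K}\sum_{i=1}^{2K}\delta_{3i+t_i}$. The atoms stay in order, so $W_1(\mu_t,\mu_{-t})=K^{-1}\sum_i|t_i|\ge1$. The support has length less than $6K$, so $\sigma(\mu_{\pm t})\le3K$.

(ii) Let $\mu_t$ put mass $4^{-i}$ at $4^i(2+t_i)$ for $1\le i\le2K$, and the remaining mass at $0$. Then $W_1(\mu_t,\mu_{-t})=2\sum_i|t_i|\ge2K$. Both distributions are non-negative with mean at most $6K$, so their mean absolute deviations are at most $12K$. ∎

## D. Proofs of results from Section 4.4

**Proof of Theorem 4.5.** *The norm does not depend on the frame.* Partial fractions give

$$\sum_{|k|\ge2}\frac{e^{ikx}}{|k|^3-|k|}=|1-e^{ix}|^2\log|1-e^{ix}|+\tfrac32\cos x-1.$$

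We also have $|e^{i\theta}-e^{i\theta'}|^2=(z-z')^2/(\Omega_w(z)\Omega_w(z'))$. Hence $\|\lambda\|_*^2$ is the integral against $\lambda\otimes\lambda$ of

$$(z-z')^2\log\frac{|z-z'|}{\sqrt{\Omega_w(z)\Omega_w(z')}}+\Omega_w(z)\Omega_w(z')\big(\tfrac32\cos(\theta-\theta')-1\big).$$

The second term is a quadratic polynomial in each variable, so it integrates to zero. Changing $w$ alters the first term by $(z-z')^2(b(z)+b(z'))$ for a bounded function $b$, which also integrates to zero.

Since $h^k_{r+\gamma w}(r+\gamma z)=\gamma h_w^k(z)$, it follows that $\|(f_{r,\gamma})_\#\lambda\|_*=\gamma\|\lambda\|_*$.

*Contraction.* For a signed measure $\lambda$ with finite second moment, let $\Pi_w\lambda$ have density

$$\frac1{2\pi\Omega_w(z)^2}\sum_{|k|\le N}\langle\lambda,h^k_w\rangle e^{-ik\theta}.$$

This operator preserves $\langle\lambda,h_w^k\rangle$ for $|k|\le N$ and sets the other such integrals to zero. It is therefore a non-expansion in $\|\cdot\|_*$. The update applies $\mathcal T^\pi$ and then $\Pi_w$, in the true frame of each pair. By the scaling identity and convexity of the norm, it is a $\gamma$-contraction on a finite-dimensional affine space. It thus has a unique fixed point.

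*A Hilbert-valued field.* Take $L=\lfloor N/2\rfloor$, and define $P_w^*$ like $\Pi_w$, with additional weights $\chi(k/L)$. Then

$$\langle P_w^*\lambda,g\rangle=\langle\lambda,P_wg\rangle,\qquad\Pi_wP_w^*=P_w^*.$$

When $\sigma=0$, we read both operators as the identity.

Consider the field $f_w(z)=P_w^*\delta_z-\delta_z$, with values in the Hilbert space obtained by completion under $\|\cdot\|_*$. It is smooth in $w$, because the density of $P_w^*\delta_z$ depends smoothly on $w$ in $L^1((1+z'^2)\,dz')$, and this norm dominates a multiple of $\|\cdot\|_*$.

We have $\langle f_w(z),g\rangle=f_w^g(z)$. Apply Lemma B.4(i) to $g=h_v^k$ for a fixed frame $v$, and set $v=w$ after differentiating. A derivative of $f$ of order $j$ then has squared norm at most

$$\sum_{|k|\ge2}\frac{\|Be_k\|_\infty^2}{|k|^3-|k|},$$

where $B$ is the operator in that lemma, or $B=B_{0,\chi}-I$ if $j=0$.

If $j\le L/2$, only terms with $|k|\ge L/2$ contribute. Thus $\|f\|_j\le A^{(j+1)^2}/L$, after enlarging $A$. If $j>L/2$, then $1<2j/L$, so a further enlargement of $A$ gives the same bound. It therefore holds for every $j$.

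*The error of the fixed point.* Run $T$ updates, starting from the projected true distributions. Unroll them as in Appendix B.1, obtaining signed measures $\hat\nu_t$. Unroll the true distributions along the same trajectory, obtaining $\nu_t$. Both have the same frames $w_t$, and

$$\nu_t=\mathbb E_t\nu_{t+1},\qquad\hat\nu_t=\Pi_{w_t}\mathbb E_t\hat\nu_{t+1},\qquad\hat\nu_T=\Pi_{w_T}\nu_T.$$

The claim is trivial if $\sigma_0=0$, so rescale to $\sigma_0=1$. Every field is matched for the process $(\nu_t)$. Lemma B.3 and (4) therefore apply for every $J$, and letting $J\to\infty$ gives $D(f)\le C/L$.

Put $\Delta_t=\hat\nu_t-P^*_{w_t}\nu_t$. Then

$$\Delta_t=\Pi_{w_t}\big(\mathbb E_t\Delta_{t+1}+\mathbb E_t\langle\nu_{t+1},f_{w_{t+1}}-f_{w_t}\rangle\big).$$

The integrals $\langle\Delta_T,h^k_{w_T}\rangle$ vanish for $|k|\le L$ and otherwise have modulus at most $\sigma_T$. Thus $\|\Delta_T\|_*\le C\sigma_T/L$, and

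$$\|\hat\nu_0-\nu_0\|_*\le\|f\|+D(f)+\mathbb E\|\Delta_T\|_*\le C/K.$$

Letting $T\to\infty$ gives the bound at the fixed point.

*Lipschitz functions.* Define $P_w$ with $L=\lceil K^{2/3}\rceil$ instead, where $w=m+i\sigma$ is the frame of $\eta_\pi(\xi)$. Use the estimate $\langle\hat\eta(\xi),P_wg\rangle$. The case $j=0$ of Lemma B.4(ii) and the bound (8) require only that $g$ be 1-Lipschitz. With Cauchy–Schwarz, they bound the error by

$$\frac{C\sigma}L+\|\hat\eta(\xi)-\eta_\pi(\xi)\|_*\Big(\sum_{2\le|k|\le2L}|k|^3|\widehat G_w(k)|^2\Big)^{1/2}\le C\sigma\Big(\frac1L+\frac{\sqrt L}K\Big)\le C\sigma K^{-2/3}.\qquad∎$$
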